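# AN EXACT TUBE FORMULA AND FINITE-SAMPLE CONFIDENCE BANDS IN LOG-CONCAVE GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

One way to repair the tube formula in a generalized linear model is to make the standardized estimate more nearly normal at each value of the predictor. When the link is canonical and the responses are continuous, conditioning gives exactly normal margins. This paper asks what then becomes of the tube formula. We assume that the predictor ranges over an interval and that the response density is log-concave with known dispersion, as for gamma responses of known shape at least one. The mean number of crossings of almost every level by the conditional $p$-value process is found exactly. For normal responses this gives Hotelling's formula. In general it does not, and in replicated designs the two differ by a skewness term of order $n^{-1/2}$. The exact formula leads to a bound that involves neither the sample size, the design, the number of parameters nor their values. For a polynomial of degree $m$, the conditional intervals with tail probabilities $u$ cover the whole regression curve with probability at least $1-2u-\frac12\pi^2mu\log(e/u)$. The order $mu\log(1/u)$ cannot be improved, and the underlying inequality has the best possible constant.

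*Key words and phrases.* Tube formula, conditional inference, log-concavity, Crofton formula, gamma regression, simultaneous confidence bands.

## 1. Introduction

A simultaneous confidence region (SCR) for a regression curve shows which features of the fitted curve can be trusted. In the normal linear model such regions have a guaranteed level at every sample size. In other generalized linear models (GLM) the usual regions are justified only asymptotically. This article gives regions with a guaranteed level for a class of GLMs that includes exponential regression.

For normal responses the main tool is the tube formula of Hotelling (1939), which Naiman (1986) showed to be an upper bound [see also Johnstone and Siegmund (1989), Sun and Loader (1994)]. If $Z$ is a standard normal vector and $s(x)$ is a curve of length $\kappa_0$ on the unit sphere, then

$$\mathrm{pr}\Big\{\sup_x\,\langle s(x),Z\rangle>c\Big\}\le 1-\Phi(c)+\frac{\kappa_0}{2\pi}e^{-c^2/2}. \tag{1}$$

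Sun, Loader and McCormick (2000), called SLM below, carried this formula to GLMs. There the standardized estimate $W_n(x)$ is only approximately Gaussian. Their first method of correction transforms $W_n(x)$, separately at each $x$, to bring its distribution closer to the normal. It then applies (1) to the transformed process.

Suppose that the marginal correction were perfect. Would (1) then hold, and if not, what would replace it? The question has a precise form. With a canonical link and continuous responses, the classical conditional test of the linear predictor at $x$ has an exactly uniform $p$-value $U(x)$, so that $\Phi^{-1}(U(x))$ is exactly standard normal. We are therefore asking for the simultaneous coverage of the exact conditional intervals.

Here the question is answered for log-concave response densities. Inequality (1) can fail, but there is an exact crossing formula to take its place. This formula implies that the one-sided noncoverage probability at pointwise level $u\le1/2$ is at most

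$$u+\frac{\pi}{4}\,\kappa\,u\log(e/u).$$

The length $\kappa$ equals $\kappa_0$ for normal responses. It never exceeds $\pi m$ for a polynomial of degree $m$, so the band can be calibrated without estimating anything. The constant $\pi/4$ is sharp. Poisson and binomial responses are not covered.

The plan is as follows. Section 2 defines the model and the conditional SCRs. Section 3 gives the exact formula and its skewness term. Section 4 derives the universal bound, the resulting SCR and its large-sample width. Section 5 contains examples, including those that prove sharpness. Section 6 discusses limitations and other methods. All proofs are in the Appendix, which ends with a list of notation. A reader who only wants the band needs (4) and (12).

## 2. Model and conditional simultaneous confidence regions

**Model.** The responses $Y_1,\dots,Y_n$ are independent, with Lebesgue densities

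$$\exp\{y\theta_i-b(\theta_i)+a(y)\},\qquad \theta_i=z_i^T\beta. \tag{2}$$

The known vectors $z_1,\dots,z_n$ span $\mathbb R^q$, where $q\ge2$. The known function $a$ is *concave* and may take the value $-\infty$. Examples are normal responses with known variance, gamma responses with known shape at least one, and their truncations to a known interval.

We want an SCR for $\eta(x)=z(x)^T\beta$ over a compact interval $\mathscr X$, on which $z$ is continuously differentiable and nonzero. An SCR for the mean response follows by applying $b'$. Usually $z_i=z(x_i)$, but this is not required, so the model may contain any number of other covariates. These assumptions are in force throughout.

The sufficient statistic $S=\sum z_iY_i$ has a density

$$f(r)\propto e^{\beta^Tr}h(r),\qquad r\in\mathbb R^q,$$

where $h$ is known. By Prékopa's (1973) theorem $f$ is log-concave. We use the version that is positive and continuous on an open convex set $\Omega$ and zero elsewhere.

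As in SLM, let $I_n=\mathrm{cov}(S)$ be the Fisher information, and put

$$\xi=I_n^{-1/2}(S-ES),\qquad \sigma^2(x)=z(x)^TI_n^{-1}z(x),\qquad s(x)=\frac{I_n^{-1/2}z(x)}{\sigma(x)}.$$

The length of $s$ is $\kappa_0=\int_{\mathscr X}\|s'(x)\|\,dx$. We write $\tau(x)=E\langle s(x),\xi\rangle^3$ for the skewness that SLM denote by $\tau_n'(x)$.

**Conditional simultaneous confidence regions.** Conditioning on the line through $S$ in the direction $z(x)$ removes every parameter except $\eta(x)$. The conditional distribution function, evaluated at the data under the hypothesis $\eta(x)=\theta$, is

$$U(x;\theta)=\frac{\int_{-\infty}^0e^{t\theta}h(S+tz(x))\,dt}{\int_{-\infty}^\infty e^{t\theta}h(S+tz(x))\,dt}. \tag{3}$$

It is strictly decreasing in $\theta$ on the interval where the denominator is finite. For $0<u<1/2$, the conditional SCR is

$$l_u(x)=\{\theta:\ u\le U(x;\theta)\le1-u\},\qquad x\in\mathscr X. \tag{4}$$

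Its endpoints invert the uniformly most powerful unbiased one-sided tests [Lehmann and Romano (2005), Section 4.4].

Write $U(x)=U(x;\eta(x))$. This is the fraction of the mass of $f$ on the line that lies behind $S$, and it is uniform on $(0,1)$. The upper and lower boundaries of (4) fail somewhere with respective probabilities

$$P^+(u)=\mathrm{pr}\Big\{\inf_{\mathscr X}U(x)<u\Big\},\qquad P^-(u)=\mathrm{pr}\Big\{\sup_{\mathscr X}U(x)>1-u\Big\}. \tag{5}$$

Throughout, $c=\Phi^{-1}(1-u)$ and $\phi$ is the standard normal density.

**Discussion.** For normal responses $\Phi^{-1}(U(x))=\langle s(x),\xi\rangle=W_n(x)$, and (4) is the band $\hat\eta(x)\pm c\sigma(x)$. In general, $U$ is unchanged if $S$ is translated, if one invertible linear map is applied to both $S$ and $z$, or if $z$ is multiplied by a positive $C^1$ function. By a change of variables, the same is true of the quantities $\nu_u$ and $\kappa$ defined below.

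## 3. An exact tube formula

**Crossings.** Fix $x$ and write $z=z(x)$ and $v=z'(x)$. Let $\rho_u(t)=ut_++(1-u)t_-$ be the check function of quantile regression, and define

$$\Lambda_u(r)=\min_{t_0}\int\rho_u(t-t_0)f(r+tz)\,dt. \tag{6}$$

This depends only on the line through $r$ in the direction $z$. Let $H$ be the orthogonal complement of $\{z,v\}$, and let $|z\wedge v|$ be the area of the parallelogram that they span. Put

$$\nu_u(x)=2\,|z\wedge v|\int_H\ \sup_{y\in\mathbb R}\Lambda_u(w+yv)\,dw. \tag{7}$$

We set $\nu_u(x)=0$ if $z$ and $v$ are linearly dependent. When $q=2$, the integral means evaluation at $w=0$.

The idea behind (7) is the following. Moving $x$ turns the conditioning line about $S$. At the point $S+tz$ the turn acts as a sideways shift with velocity $tv$. The factor $t$ converts a tail probability into a check loss, so the speed of $U$ is governed by the sideways derivative of $\Lambda_u$. Averaging gives the total variation of $\Lambda_u$. This is twice its supremum, because $\Lambda_u$ turns out to be log-concave.

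**PROPOSITION 3.1 (Exact tube formula).** *Let $N_u$ be the number of $x\in\mathscr X$ with $U(x)=u$. For almost every $u\in(0,1)$,*

$$EN_u=\int_{\mathscr X}\nu_u(x)\,dx. \tag{8}$$

*For every $u\in(0,1)$,*

$$P^+(u)\le u+\frac12\int_{\mathscr X}\nu_u(x)\,dx,\qquad P^-(u)\le u+\frac12\int_{\mathscr X}\nu_{1-u}(x)\,dx. \tag{9}$$

REMARK 1. For normal responses, replace $(S,z)$ by $(\xi,s)$. Then $\Lambda_u$ is $\phi(c)$ times the standard normal density on $s(x)^\perp$. Hence $\nu_u=\pi^{-1}e^{-c^2/2}\|s'\|$, and (9) is exactly (1).

REMARK 2. The proof uses only the log-concavity of $f$. If $f$ is uniform on a planar convex body $K$ and $z$ runs through a half circle, then

$$\int\nu_u\,dx=u(1-u)\,\frac{\mathrm{area}(K-K)}{\mathrm{area}(K)}.$$

Bounding the number of crossings in this case is the planar difference body problem [Rogers and Shephard (1957)].

**The effect of skewness.** Exactly normal margins do not remove the term of order $n^{-1/2}$ from the mean number of crossings.

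**PROPOSITION 3.2.** *Let the design consist of an increasing number of replicates of a fixed design, and let $\beta$ and $u\in(0,1)$ be fixed. Then*

$$\int_{\mathscr X}\nu_u(x)\,dx=\frac{e^{-c^2/2}}{\pi}\Big\{\kappa_0-\frac c6\int_{\mathscr X}\tau(x)\|s'(x)\|\,dx\Big\}+o(n^{-1/2}). \tag{10}$$

Only the pointwise skewness enters (10); the mixed third cumulants drop out. Replacing $u$ by $1-u$ changes the sign of $c$, so this term cancels when the two bounds in (9) are added.

## 4. Bounds and calibration

The right sides of (9) depend on the unknown $\beta$. This section bounds them uniformly.

**A length for log-concave densities.** Let $\zeta$ be a random vector with density

$$\varphi(\zeta)=(2\pi)^{-q}\Big|\int e^{i\langle r,\zeta\rangle}\sqrt{f(r)}\,dr\Big|^2.$$

This integrates to one by Plancherel's theorem. It is the momentum distribution of the wave function $\sqrt f$, familiar from uncertainty inequalities [e.g., Stam (1959)]. Define

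$$\kappa=\pi\,E\,\#\{x\in\mathscr X:\ \langle z(x),\zeta\rangle=0\}.$$

For normal responses $\zeta$ is normal with covariance $I_n^{-1}/4$. In that case $\kappa=\kappa_0$ by Crofton's formula, in the form used by Edelman and Kostlan (1995).

**PROPOSITION 4.1 (Universal tube inequality).** *For $0<u\le1/2$, both $\int\nu_u\,dx$ and $\int\nu_{1-u}\,dx$ are at most $\frac\pi2\kappa\,u\log(e/u)$. Consequently,*

$$P^\pm(u)\le u+\frac\pi4\,\kappa\,u\log(e/u). \tag{11}$$

The proof writes the intensity of the zeros of $\langle z(x),\zeta\rangle$ as an integral over the same planes that appear in (7). The two integrands are then compared on each plane separately, so the dimension $q$ never enters.

**Choice of $u$.** Since $\kappa$ is defined by counting zeros, it can be bounded without knowing $f$.

**COROLLARY 4.2.** *Suppose that, for almost every $\zeta\in\mathbb R^q$, the function $\langle z(\cdot),\zeta\rangle$ has at most $m$ zeros in $\mathscr X$. This holds if the components of $z$ are polynomials of degree at most $m$. Given $0<\alpha<1$, let $u\in(0,1/2)$ solve*

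$$\alpha=2u+\frac{\pi^2}{2}\,m\,u\log(e/u). \tag{12}$$

*Then, in the model of Section 2, for every $n\ge q$, every design and every $\beta$,*

$$\mathrm{pr}\{\eta(x)\in l_u(x)\ \text{for all }x\in\mathscr X\}\ge1-\alpha.$$

Indeed $\kappa\le\pi m$, and we add the two bounds in (11). By monotone limits the corollary also holds on unbounded intervals.

**Width.** In regular large samples the conditional SCR has the shape of the basic SCR of SLM.

**PROPOSITION 4.3.** *Let $q$ and $u<1/2$ be fixed, and suppose that $\xi$ converges in distribution to a standard normal vector as $n\to\infty$. Then, uniformly in $x$, the endpoints of $l_u(x)$ are*

$$\eta(x)+\sigma(x)\{\langle s(x),\xi\rangle\pm c+o_p(1)\}.$$

Here $\eta+\sigma\langle s,\xi\rangle$ is the usual linear approximation to the maximum likelihood estimator $\hat\eta$. The asymptotic price of the guarantee is therefore a larger multiplier $c$. From (12),

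$$c^2=2\log(m/\alpha)+\log\log(m/\alpha)+O(1)\qquad\text{as }m/\alpha\to\infty.$$

For comparison, the two-sided Gaussian formula without endpoint terms gives $c^2=2\log(m/\alpha)$ at the greatest possible length $\kappa_0=\pi m$.

## 5. Examples

**Sharpness.** Exponential regression already attains the bounds of Section 4, in the following sense.

**PROPOSITION 5.1.** *Let the responses be exponential with true means equal to one. Let $z(x)=(1,x,\dots,x^m)^T$ and $z_i=z(x_i)$.*

(i) *Take $m=1$, one observation at each of $x=\pm1$, and $\mathscr X=[-\delta,\delta]$ with $0<\delta\le1$. Then*

$$P^-(u)=u+\delta u\log(1/u), \tag{13}$$

*and $\kappa\sim4\delta/\pi$ as $\delta\to0$. Hence the constant $\pi/4$ in (11) cannot be reduced.*

(ii) *For every $m\ge1$, every nondegenerate $\mathscr X$ and every $u\in(0,1)$, the supremum of $P^-(u)$ over designs of $m+1$ distinct points of $\mathscr X$ is at least*

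$$1-\{1-u\log(e/u)\}^{\lceil m/2\rceil}.$$

By part (ii), any pointwise level $u$ that gives simultaneous level $1-\alpha$ for all designs must satisfy

$$mu\log(e/u)\le2\log\{1/(1-\alpha)\}.$$

Thus (12) is the right calibration up to an absolute factor when $\alpha\le1/2$.

Table 1 evaluates part (i) at $\delta=1$, where $\kappa_0=\kappa=\pi/2$. The Gaussian formula understates the error by a factor of about two at ordinary levels. Since $e^{-c^2/2}\sim u\{4\pi\log(1/u)\}^{1/2}$, the factor is unbounded as $u\to0$.

TABLE 1. *One-sided noncoverage with two exponential observations*

| $u$ | Gaussian formula (1) | Exact value (13) | Bound (11) |
|---|---|---|---|
| 0.05 | 0.115 | 0.200 | 0.296 |
| 0.01 | 0.027 | 0.056 | 0.079 |
| 0.001 | 0.0031 | 0.0079 | 0.0108 |

**Multipliers.** Table 2 compares large-sample multipliers for a polynomial of degree $m$ with no other covariates. A particular design will often have a smaller Gaussian value than the one shown. For the tabulated degrees $m\ge5$, the guaranteed band has a smaller multiplier than the asymptotic band of Scheffé (1959).

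TABLE 2. *Two-sided 95% bands*

| $m$ | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| $10^4u$ from (12) | 12.5 | 5.86 | 2.12 | 0.99 | 0.46 |
| $c$ from (12) | 3.02 | 3.25 | 3.52 | 3.72 | 3.91 |
| Gaussian, $\{2\log(m/\alpha)\}^{1/2}$ | 2.45 | 2.72 | 3.03 | 3.26 | 3.46 |
| Scheffé | 2.45 | 2.80 | 3.55 | 4.44 | 5.72 |

EXAMPLE. Consider a circular Gaussian autoregression of order $m$ and length $2n+1$, with $n>m$. Its $n$ periodogram ordinates at positive Fourier frequencies $\lambda$ are independent and exponential. Their rates are given by the reciprocal of the spectral density, which is a polynomial of degree $m$ in $\cos\lambda$. Corollary 4.2 therefore gives a finite-sample band for the whole spectral density.

## 6. Discussion and concluding remarks

Correcting the margins of a process, even perfectly, does not make the Gaussian tube formula valid. Under log-concavity, however, the damage to the conditional $p$-value process is limited. The Gaussian order $u\{\log(1/u)\}^{1/2}$ becomes at worst $u\log(1/u)$, whatever the design and the number of nuisance parameters.

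The method has several limitations.

- For discrete responses, outside a countable set of directions the conditioning line contains no other attainable value of $S$. The conditional interval is then uninformative, and approximations such as those of SLM are still needed.
- We have not treated noncanonical links, unknown dispersion, densities that are not log-concave, or multidimensional $\mathscr X$.
- The calibration (12) is conservative and remains so as $n\to\infty$.
- The function $h$ in (3) must usually be computed numerically. A saddlepoint approximation [Skovgaard (1987)] is a natural substitute, but the guarantee is proved for the exact $h$.

Other approaches are complementary. Chamandy, Worsley, Taylor and Gosselin (2008) and Kuriki and Matsubara (2020) correct the expected Euler characteristic of asymptotically Gaussian fields. Gerhard (2016) applies Gaussian multiplicity adjustments to modified likelihood roots for finitely many contrasts. Davison, Fraser, Reid and Sartori (2014) integrate along a single line, chosen by the data, to test a vector hypothesis.

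Finite-sample confidence sets for the whole vector $\beta$ can be built from likelihood ratios. See Wasserman, Ramdas and Balakrishnan (2020), Lee, Yun and Jun (2024) and, for logistic regression, Chardon, Pathak and Zhivotovskiy (2026). These allow discrete responses and can be projected to bands, but the resulting multipliers grow at least like $q^{1/2}$. The multiplier here is of order $\{\log(m/\alpha)\}^{1/2}$ and is free of $q$. Delong, Gatti and Wüthrich (2025) obtain finite-sample bands in exponential families from monotonicity and a union bound. To our knowledge, neither the identity (8) nor an analogue of Naiman's inequality for exact conditional intervals in nonnormal models has appeared before.

## APPENDIX: PROOFS

We use the following standard facts.

- Integrating a log-concave function over some of its variables gives a log-concave function [Prékopa (1973)].
- A log-concave density is at most $Ce^{-\|r\|/C}$ for some $C$ [Cule and Samworth (2010), Lemma 1].
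- For a locally Lipschitz map $T$ between spaces of equal dimension and a Borel function $\psi\ge0$, the area formula states that $\int\psi(T)|\det T'|=\int\psi(r)\,\#T^{-1}(r)\,dr$ [Evans and Gariepy (1992), Section 3.3].

The symbol $\partial_v$ denotes the derivative in $r$ along $v=z'(x)$.

**PROOF OF PROPOSITION 3.1.** Define

$$F_\pm(r,x)=\int_0^\infty f(r\pm tz)\,dt,\qquad A_\pm(r,x)=\int_0^\infty tf(r\pm tz)\,dt.$$

Put $M=F_-+F_+$ and $L_u=(1-u)A_-+uA_+$. Then $U(x)=F_-(S,x)/M(S,x)$.

The functions $F_\pm$ and $A_\pm$ are log-concave in $r$. A ray from a point of $\Omega$ meets $\partial\Omega$ at most once. By dominated convergence these functions are therefore positive and jointly continuous in $r\in\Omega$ and $z\neq0$. By concavity of their logarithms, they are locally Lipschitz in $r\in\Omega$, uniformly in $x$.

*Step 1: $\Lambda_u$ is log-concave.* Along a line in the direction $z$, $A_-$ is the integral of $F_-$ from $-\infty$, and $A_+$ is the integral of $F_+$ up to $+\infty$. Also, $(1-u)F_--uF_+$ is nondecreasing along the line. Hence

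$$\Lambda_u(r)=\min_tL_u(r+tz)=\int\min\{(1-u)F_-,\,uF_+\}(r+tz)\,dt, \tag{A.1}$$

and the minimum is attained where $F_-/M=u$. A minimum of log-concave functions is log-concave, so Prékopa's theorem shows that $\Lambda_u$ is log-concave.

*Step 2: the derivative of $U$.* If $f$ is smooth with exponentially decaying gradient, differentiation under the integral gives

$$\partial_xF_\pm=\pm\,\partial_vA_\pm. \tag{A.2}$$

This exchange of a rotation for a translation is familiar for line integrals [John (1938)].

For general $f$, apply (A.2) to the convolution of $f$ with a compactly supported mollifier and integrate in $x$. Convolution commutes with the formation of $F_\pm$ and $A_\pm$. As the mollifier shrinks, the smoothed $F_\pm$ converge on $\Omega$. The smoothed $\partial_vA_\pm$ are locally bounded there and converge for almost every $(r,x)$. Thus, for almost every $r\in\Omega$, the functions $F_\pm(r,\cdot)$ are Lipschitz and satisfy (A.2) almost everywhere.

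It follows that $U$ is almost surely Lipschitz. For almost every $x$, almost surely,

$$MU'=(1-U)\,\partial_xF_--U\,\partial_xF_+=-\partial_vL_u(S)\big|_{u=U(x)}.$$

Let $V$ be the orthogonal projection of $S$ on $z^\perp$. It has density $\|z\|M$, and $U(x)$ is uniform and independent of $V$. Each $\Lambda_u$ is differentiable almost everywhere. By Fubini's theorem, $\Lambda_u$ with $u=U(x)$ is therefore almost surely differentiable at $S$. For this $u$ we have $L_u\ge\Lambda_u$ with equality at $S$, so their gradients agree there. Hence

$$|U'(x)|=\frac{|\partial_v\Lambda_u(V)|}{M(V)}\bigg|_{u=U(x)}.$$

*Step 3: averaging.* The area formula gives $\int\psi(u)N_u\,du=\int\psi(U)|U'|\,dx$ for every Borel $\psi\ge0$. Take expectations, and use the coordinates $w+yv$ for the lines in the direction $z$. For almost every $u$ we obtain

$$EN_u=\int_{\mathscr X}|z\wedge v|\int_H\int\big|\partial_y\Lambda_u(w+yv)\big|\,dy\,dw\,dx. \tag{A.3}$$

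The inner integral is over the open interval of those $y$ for which the line meets $\Omega$. By Step 1 it equals $2\sup_y\Lambda_u(w+yv)$ minus the limits of $\Lambda_u(w+yv)$ at the two ends of this interval.

*Step 4: the end limits vanish.* We have $\Lambda_u(r)\le\int|t|f(r+tz)\,dt$. By dominated convergence, an end limit can be positive only if the end is finite and the limiting line contains a nondegenerate segment of $\partial\Omega$. At an inner point of such a segment, any outer normal $\omega$ to $\Omega$ satisfies $\langle\omega,z\rangle=0$. It also satisfies $\langle\omega,v\rangle\ne0$, because the plane through $w$ spanned by $z$ and $v$ meets $\Omega$.

Let $B_x$ be the set of boundary points having a normal with these two properties. If positive end limits occur for a set of $w$ of positive measure, then the image of $B_x$ under $w+yv+tz\mapsto(w,t)$ has positive measure. So $B_x$ has positive surface measure.

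On the other hand, almost every boundary point has a unique unit normal $\omega$. Such a point lies in $B_x$ for at most countably many $x$, since simple zeros of $\langle\omega,z(\cdot)\rangle$ are isolated. By Fubini's theorem, $B_x$ is null for almost every $x$. Thus (A.3) is (8).

*Step 5: the probability bounds.* Let $x_-$ and $x_+$ be the endpoints of $\mathscr X$. By the intermediate value theorem, almost surely,

$$2\cdot1\{\inf U<u\}\le1\{U(x_-)<u\}+1\{U(x_+)<u\}+N_u.$$

Taking expectations gives the first bound in (9) for almost every $u$. Its left side is left-continuous in $u$. Its right side is finite, by the exponential bound on $f$. The right side is also continuous, because $\rho_{u'}/\rho_u\to1$ uniformly as $u'\to u$. So the bound holds for every $u$. The second bound follows on replacing $z$ by $-z$. □

**PROOF OF PROPOSITION 3.2.** Replace $(S,z)$ by $(\xi,s)$, and note that $s$ does not depend on $n$. Put $\varepsilon=n^{-1/2}$. The vector $\xi$ is a standardized sum of i.i.d. vectors with a bounded density and moments of all orders. The local Edgeworth expansion [Bhattacharya and Ranga Rao (1976), Theorem 19.2] gives its density as

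$$f(r)=\phi_q(r)\{1+\varepsilon Q(r)\}+O(\varepsilon^2)(1+\|r\|)^{-q-3}.$$

Here $\phi_q$ is the standard normal density on $\mathbb R^q$. The term $\varepsilon Q$ is one sixth of the sum of the third-order Hermite polynomials, weighted by the third cumulants of $\xi$.

Fix $x$ with $s'(x)\neq0$. Use orthonormal coordinates $(w,y,t)$, with $y$ along $s'(x)$ and $t$ along $s(x)$. Let $R(t_0)=\int\rho_u(t-t_0)\phi(t)\,dt$. This function is comparable to $1+|t_0|$ and has its unique minimum $\phi(c)$ at $t_0=-c$. With $k(w)=(1+\|w\|)^{-q}$,

$$\Gamma(w,y,t_0):=\int\rho_u(t-t_0)f\,dt=\phi_{q-2}(w)\phi(y)R(t_0)+\varepsilon\Gamma_1(w,y,t_0)+O(\varepsilon^2)k(w)R(t_0).$$

The function $\Gamma_1=\int\rho_u(t-t_0)\phi_qQ\,dt$ is continuous and satisfies $|\Gamma_1|\le Ck(w)R(t_0)$. The constants are uniform in $x$.

Now

$$\min_{t_0}\Gamma(w,0,t_0)\le\sup_y\min_{t_0}\Gamma(w,y,t_0)\le\sup_y\Gamma(w,y,-c).$$

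Both outer terms are within $O(\varepsilon)k(w)$ of $\phi_{q-2}(w)\phi(0)\phi(c)$. For the left one, use $\Gamma\ge0$ to write

$$\Gamma(w,0,t_0)\ge R(t_0)\{\phi_{q-2}(w)\phi(0)-C'\varepsilon k(w)\}_+.$$

For fixed $w$, points that are optimal to within $o(\varepsilon)$ in the two outer terms converge to $t_0=-c$ and $y=0$, respectively. Both terms therefore equal

$$\phi_{q-2}(w)\phi(0)\phi(c)+\varepsilon\Gamma_1(w,0,-c)+o(\varepsilon).$$

Dominated convergence allows us to integrate this expansion over $w$ and $x$.

Integration over $w$ removes the Hermite terms that involve $w$. Setting $y=0$ removes those that are odd in $y$. What remains of $\varepsilon Q$ is $\tau(x)(t^3-3t)/6$ plus a multiple of $t$. Integration by parts gives

$$\int\rho_u(t+c)\,t\,\phi(t)\,dt=0,\qquad\int\rho_u(t+c)(t^3-3t)\phi(t)\,dt=-c\,\phi(c).$$

Substituting in (7), with $|s\wedge s'|=\|s'\|$ and $2\phi(0)\phi(c)=\pi^{-1}e^{-c^2/2}$, proves (10). □

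Proposition 4.1 rests on two one-dimensional inequalities.

**LEMMA A.1.** *Let $g$ be an integrable log-concave function on $\mathbb R$, and let $0<u\le1/2$. Then*

$$\min_{t_0}\int\rho_u(t-t_0)g(t)\,dt\le\frac u4\log(e/u)\Big(\int\sqrt g\Big)^2.$$

*The same bound holds with $\rho_{1-u}$ on the left.*

**PROOF.** The second claim follows from the first by reflection. We may assume that $\int\sqrt g=1$. Put $p=\int_{-\infty}^t\sqrt g$ and $J(p)=\sqrt{g(t)}$. Since $J'(p)=(\log\sqrt g)'(t)$ is nonincreasing, $J$ is positive and concave on $(0,1)$ [cf. Bobkov (1996)]. As in (A.1), the left side equals

$$\int_0^1\min\Big\{(1-u)\int_0^pJ,\ \ u\int_p^1J\Big\}\frac{dp}{J(p)}.$$

Concavity makes $J(p)/p$ nonincreasing, so $\int_p^1J\le J(p)(1-p^2)/(2p)$. By symmetry, $\int_0^pJ\le J(p)\{1-(1-p)^2\}/\{2(1-p)\}$. Use the first entry of the minimum for $p<p_0$ and the second for $p>p_0$. This gives the upper bound $(1-u)\chi(1-p_0)+u\chi(p_0)$, where

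$$\chi(p)=\int_p^1\frac{1-t^2}{2t}\,dt=\frac12\log\frac1p-\frac{1-p^2}4.$$

Take $p_0=(u/2)^{1/2}\le1/2$. Then

$$u\chi(p_0)=\frac u4\log\frac2u-\frac u4+\frac{u^2}8,\qquad \chi(1-p_0)=\frac{p_0^2}2+\sum_{j\ge3}\frac{p_0^j}{2j}\le\frac u4+\frac u{12}\cdot\frac{p_0}{1-p_0}.$$

Moreover $(1-u)p_0/(1-p_0)\le1/2$, since this is equivalent to $(1-2p_0)^2(1+p_0)\ge0$. The total is at most $\frac u4\{\log(2/u)+\frac16\}$, and $\log2+\frac16<1$. □

**LEMMA A.2.** *If $D$ is log-concave on $\mathbb R$ with $0<\int D<\infty$, then*

$$\iint\Big(\frac{D(y)-D(y')}{y-y'}\Big)^2dy\,dy'\ge4\sup D^2.$$

**PROOF.** Assume that $\sup D=1$. For $\lambda>0$, the set $K_\lambda=\{D>e^{-\lambda}\}$ is a bounded interval. Its length $\ell(\lambda)$ is positive, nondecreasing and concave in $\lambda$. Let $E_1$ and $E_2$ be independent standard exponential variables. Since $D(y)=\mathrm{pr}\{y\in K_{E_1}\}$,

$$\{D(y)-D(y')\}^2=E\prod_{j=1}^2\big\{1_{K_{E_j}}(y)-1_{K_{E_j}}(y')\big\}.$$

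Call the two intervals $K\subseteq K'$, with lengths $\ell\le\ell'$. The product is one if one of $y,y'$ lies in $K$ and the other lies outside $K'$. Otherwise it is zero.

Let $\gamma_1$ and $\gamma_2$ be the gaps between corresponding endpoints, so that $\gamma_1+\gamma_2=\ell'-\ell$. The integral of the product against $(y-y')^{-2}$ is

$$2\log\Big(1+\frac\ell{\gamma_1}\Big)+2\log\Big(1+\frac\ell{\gamma_2}\Big)\ \ge\ 4\log\frac{\ell'+\ell}{\ell'-\ell}\ \ge\ 4\log\frac{E_1+E_2}{|E_1-E_2|}.$$

The first inequality is the convexity of $\log(1+\ell/\gamma)$ in $\gamma$, a zero gap giving $+\infty$. The second holds because $\ell(\lambda)/\lambda$ is nonincreasing. Finally, $|E_1-E_2|/(E_1+E_2)$ is uniform on $(0,1)$, so the last expression has mean 4. □

**PROOF OF PROPOSITION 4.1.** Choose, locally in $x$, a $C^1$ orthonormal basis $e_1(x),\dots,e_{q-1}(x)$ of $z(x)^\perp$. The map $(x,t_1,\dots,t_{q-1})\mapsto\zeta=\sum t_je_j(x)$ has absolute Jacobian $|\langle v,\zeta\rangle|/\|z\|$. The area formula gives

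$$\frac\kappa\pi=\int_{\mathscr X}\iota(x)\,dx,\qquad\iota(x)=\frac1{\|z\|}\int_{z^\perp}|\langle v,\zeta\rangle|\,\varphi(\zeta)\,d\zeta. \tag{A.4}$$

Fix $x$ with $z$ and $v$ linearly independent, and put

$$D(r)=\int\sqrt{f(r+tz)}\,dt.$$

This function is log-concave and constant along $z$, and it decays exponentially on $z^\perp$. Its Fourier transform $\hat D$ on $z^\perp$ is $\|z\|^{-1}$ times the restriction of the Fourier transform of $\sqrt f$. Hence

$$\iota(x)=(2\pi)^{-q}\|z\|\int_{z^\perp}|\langle v,\zeta\rangle|\,|\hat D(\zeta)|^2\,d\zeta.$$

Plancherel's theorem on $z^\perp$ and the identity $\int2(1-\cos\lambda y)y^{-2}\,dy=2\pi|\lambda|$ give

$$\int\frac{dy}{y^2}\int_{z^\perp}\{D(r+yv)-D(r)\}^2\,dr=(2\pi)^{2-q}\int_{z^\perp}|\langle v,\zeta\rangle|\,|\hat D(\zeta)|^2\,d\zeta.$$

In the coordinates $w+yv$, therefore,

$$\iota(x)=\frac{|z\wedge v|}{4\pi^2}\int_H\iint\Big(\frac{D(w+yv)-D(w+y'v)}{y-y'}\Big)^2dy\,dy'\,dw.$$

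For each $w$, the function $y\mapsto D(w+yv)$ either vanishes identically or satisfies the hypotheses of Lemma A.2. Thus

$$\iota(x)\ge\frac{|z\wedge v|}{\pi^2}\int_H\sup_yD^2(w+yv)\,dw.$$

By Lemma A.1, both $\Lambda_u$ and $\Lambda_{1-u}$ are at most $\frac u4\log(e/u)D^2$. Comparison with (7) yields

$$\max\{\nu_u(x),\nu_{1-u}(x)\}\le\frac{\pi^2}2\,u\log(e/u)\,\iota(x).$$

Integrate over $x$, and apply (A.4) and (9). □

**PROOF OF PROPOSITION 4.3.** Let $f_n$ be the density of $\xi$. A change of variables in (3) gives

$$U(x;\eta(x)+\gamma\sigma(x))=\frac{\int_{-\infty}^0e^{\gamma t}f_n(\xi+ts(x))\,dt}{\int_{-\infty}^\infty e^{\gamma t}f_n(\xi+ts(x))\,dt}.$$

If log-concave densities $f_n$ converge weakly to $\phi_q$, then $\sup_re^{C\|r\|}|f_n(r)-\phi_q(r)|\to0$ for every $C$ [Cule and Samworth (2010), Proposition 2(c)]. The ratio above therefore differs from $\Phi(\langle s(x),\xi\rangle-\gamma)$ by $o(1)$. This holds uniformly over unit vectors $s(x)$ and over bounded sets of $\xi$ and $\gamma$. Since $\xi$ is tight and the ratio is decreasing in $\gamma$, the result follows. □

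**PROOF OF PROPOSITION 5.1.** In both parts the design matrix is invertible, so we may replace $S$ by $(Y_1,\dots,Y_q)$. The direction $z(x)$ then becomes the vector of Lagrange interpolation polynomials of the design.

(i) The direction is $(p,1-p)$ with $p=(1+x)/2$. On the line through the data, the density is proportional to $e^{-t}$ for $t>-T(p)$ and is zero otherwise, where

$$T(p)=\min\{Y_1/p,\ Y_2/(1-p)\}.$$

Thus $1-U(x)=e^{-T(p)}$. Put $L=\log(1/u)$ and $p_1=(1-\delta)/2$. The ratio $B=Y_1/(Y_1+Y_2)$ is uniform and independent of $Y_1+Y_2$.

If $p_1\le B\le1-p_1$, the maximum of $T$ is $T(B)=Y_1+Y_2$. This case contributes $\delta(1+L)u$ to $P^-(u)$. If $B<p_1$, the maximum is $Y_1/p_1$, and the contribution is $\int_{p_1L}^\infty e^{-y/p_1}\,dy=p_1u$. The case $B>1-p_1$ is symmetric. Adding the three contributions gives (13).

The coordinates of $\zeta$ are independent centered Cauchy variables with a common scale. The density of their ratio is continuous at $-1$, where it equals

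$$\pi^{-2}\int|t|(1+t^2)^{-2}\,dt=\pi^{-2}.$$

A zero occurs exactly when $-\zeta_2/\zeta_1$ lies between $(1-\delta)/(1+\delta)$ and its reciprocal. Hence $\kappa/\pi\sim4\delta/\pi^2$. Letting $u\to0$ and then $\delta\to0$ shows that $\pi/4$ is sharp.

(ii) Choose $\lceil m/2\rceil$ distinct interior points $x_j$ of $\mathscr X$, and place one observation at each $x_j$ and each $x_j+\varepsilon$. If $m$ is even, add one further fixed point. Let $\varepsilon\to0$ with $p\in[0,1]$ fixed. At $x=x_j+(1-p)\varepsilon$, the two Lagrange polynomials of the $j$th pair tend to $p$ and $1-p$. Each of the others has a numerator $O(\varepsilon^2)$ and a denominator of order at least $\varepsilon$, so it tends to zero.

Suppose that the two responses of some pair have a sum greater than $L$. Take $p$ to be the share of the first response in that sum. By the calculation in part (i) and the continuity of $U$ in the direction, $\sup U>1-u$ for all small $\varepsilon$. The sums of the pairs are independent, and each exceeds $L$ with probability $u\log(e/u)$. Fatou's lemma completes the proof. □

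**Notation.**

| Symbol | Meaning |
|---|---|
| $S,\ f,\ \Omega$ | sufficient statistic, its density, and the set $\{f>0\}$ |
| $\xi,\ s(x),\ \kappa_0,\ \tau(x)$ | standardized score, unit curve, its length, and skewness; see Section 2 |
| $U(x),\ l_u(x)$ | conditional $p$-value and conditional SCR; see (3), (4) |
| $u,\ c$ | pointwise tail probability and $\Phi^{-1}(1-u)$ |
| $P^\pm(u)$ | one-sided noncoverage probabilities; see (5) |
| $\Lambda_u,\ \nu_u$ | minimal check loss on a line and crossing intensity; see (6), (7) |
| $\zeta,\ \kappa$ | momentum vector and generalized length; see Section 4 |
| $m$ | degree, or bound on the number of zeros; see Corollary 4.2 |

## REFERENCES

BHATTACHARYA, R. N. and RANGA RAO, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

BOBKOV, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24** 35–48.

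CHAMANDY, N., WORSLEY, K. J., TAYLOR, J. and GOSSELIN, F. (2008). Tilted Euler characteristic densities for central limit random fields, with application to "bubbles." *Ann. Statist.* **36** 2471–2507.

CHARDON, H., PATHAK, R. and ZHIVOTOVSKIY, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

CULE, M. and SAMWORTH, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4** 254–270.

DAVISON, A. C., FRASER, D. A. S., REID, N. and SARTORI, N. (2014). Accurate directional inference for vector parameters in linear exponential families. *J. Amer. Statist. Assoc.* **109** 302–314.

DELONG, Ł., GATTI, S. and WÜTHRICH, M. V. (2025). Calibration bands for mean estimates within the exponential dispersion family. arXiv:2503.18896.

EDELMAN, A. and KOSTLAN, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.* **32** 1–37.

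EVANS, L. C. and GARIEPY, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton, FL.

GERHARD, D. (2016). Simultaneous small sample inference for linear combinations of generalized linear model parameters. *Comm. Statist. Simulation Comput.* **45** 2678–2690.

HOTELLING, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* **61** 440–460.

JOHN, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* **4** 300–322.

JOHNSTONE, I. and SIEGMUND, D. (1989). On Hotelling's formula for the volume of tubes and Naiman's inequality. *Ann. Statist.* **17** 184–194.

KURIKI, S. and MATSUBARA, T. (2020). Asymptotic expansion of the expected Minkowski functional for isotropic central limit random fields. arXiv:2011.04953.

LEE, J., YUN, S.-Y. and JUN, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. In *Advances in Neural Information Processing Systems* **37**.

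LEHMANN, E. L. and ROMANO, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

NAIMAN, D. Q. (1986). Conservative confidence bands in curvilinear regression. *Ann. Statist.* **14** 896–906.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

ROGERS, C. A. and SHEPHARD, G. C. (1957). The difference body of a convex body. *Arch. Math.* **8** 220–233.

SCHEFFÉ, H. (1959). *The Analysis of Variance.* Wiley, New York.

SKOVGAARD, I. M. (1987). Saddlepoint expansions for conditional distributions. *J. Appl. Probab.* **24** 875–887.

STAM, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. and Control* **2** 101–112.

SUN, J. and LOADER, C. (1994). Simultaneous confidence bands for linear regression and smoothing. *Ann. Statist.* **22** 1328–1345.

SUN, J., LOADER, C. and MCCORMICK, W. P. (2000). Confidence bands in generalized linear models. *Ann. Statist.* **28** 429–460.

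WASSERMAN, L., RAMDAS, A. and BALAKRISHNAN, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117** 16880–16890.
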